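# Slowly fitted datapoints turn catapults into an edge of stability at a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A second-order regression model with one datapoint and two opposite eigenvalues does not end at the edge of stability: gradient descent is catapulted past it. Random models with many datapoints also have symmetric spectra, yet they have been seen to end near the edge. We ask how many datapoints it takes to stop a catapult. We answer this for models in which one eigenvalue of the neural tangent kernel exceeds the others by a factor of order $1/\epsilon$. Let $p$ be the squared cosine of the angle between the sharpness gradient and the manifold of minima. Started near a minimum that lies $\delta$ above the edge, with $\epsilon\ll\delta\ll1$, gradient descent ends $(2p-1)_+\delta+o(\delta)$ below it, uniformly in the dimension. For $p<1/2$ the final gap is generically of exact order $\epsilon$. In random models with $D$ datapoints and $P$ parameters the coefficient is $(1-2D/P)_+$, so the transition occurs at two parameters per datapoint. With two datapoints and $1/3<p<1/2$, the gap divided by $\epsilon$ has no limit as $\epsilon\to0$.

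## 1 Introduction

Gradient descent (GD) with learning rate $\eta$ is unstable at minima whose sharpness $\lambda_{\max}$ exceeds $2/\eta$. Two responses to this instability are well documented. In a *catapult*, the loss spikes and the sharpness falls well below the threshold (Lewkowycz et al., 2020). At the *edge of stability* (EOS), the sharpness stays close to it (Cohen et al., 2021).

Agarwala, Pedregosa and Pennington (2022) found both responses in models whose outputs are quadratic in the parameters. With one datapoint, opposite eigenvalues of the quadratic form give a catapult, and their proof of EOS requires very unequal ones. Their random models with many datapoints show EOS numerically, although each quadratic form there has a nearly symmetric spectrum. This contrast raises a question. *Can the remaining datapoints turn the catapult of one datapoint into EOS, and how many does it take?*

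Later work does not settle this. Limiting sharpness near $2/\eta$ has been proved for several one-datapoint models (Zhu et al., 2023; Ahn et al., 2023; Song & Yun, 2023). Convergence near a manifold of minima is known more generally (MacDonald et al., 2025; Gan, 2026; MacDonald & Vidal, 2026). However, in the many-datapoint normal form of MacDonald and Vidal, the lower modes contract without acting on the sharpness. Self-stabilization and the central flow describe motion along the edge while the loss keeps pushing the sharpness up (Damian et al., 2023; Cohen et al., 2025; Regis & Chewi, 2026). Berthier (2026) derives both formally from a separation of scales like ours. The closest rigorous work we know is by Liu et al. (2025), whose three-parameter model has one stiff and one slow residual. For a clipped version of GD they bound the limiting sharpness above by $2/\eta$, but their lower bound is $1.5/\eta$.

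We show that an angle decides the outcome. We first add one weakly weighted datapoint to a catapult model and prove a transition at $45^\circ$. We also find a range of angles in which GD reaches the edge but its deviation has no leading coefficient. We then extend the transition to any number of datapoints and locate it at $D/P=1/2$ in random models. All results concern unmodified GD run to convergence.

## 2 Catapult model with a second datapoint

### 2.1 Model definition

For $\theta\in\mathbb R^P$ and a unit vector $u$, consider the outputs $(z,\sqrt\epsilon\,r)$ and the loss $\mathcal L=\frac12z^2+\frac\epsilon2|r|^2$, where

$$z=\sqrt2\,\langle u,\theta\rangle+\tfrac12\theta^\top Q\theta,\qquad r=G\theta+\tfrac12\mathsf Q(\theta,\theta).\tag{1}$$

Here $Q$ and $\mathsf Q$ are symmetric, and in this section $r$ is a scalar. The sharpness $\lambda_{\max}$ is the top eigenvalue of the neural tangent kernel (NTK) $JJ^\top$, where $J$ is the Jacobian of the outputs. We take $\eta=1+\delta/2$. The origin is then a minimum with $\eta\lambda_{\max}=2+\delta+O(\epsilon)$. Our object of study is the *final gap*

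$$\Gamma=2-\eta\lambda_{\max}(\theta_\infty).$$

Let $\Pi$ be the orthogonal projection onto $u^\perp$. On $u^\perp$ define

$$g=2\sqrt2\,\Pi Qu,\qquad H=\Pi G^\top G\,\Pi .$$

The vector $g$ is the gradient of $|\nabla z|^2$ along the valley $\{z=0\}$. We assume that $g\ne0$ and that $H$ has a positive eigenvalue $h$. Then $\ker H$ is the tangent space of the manifold of minima. Write $\xi=\xi^0+\xi^+$ for the components of a vector in the kernel and range of $H$, and set

$$e=g/|g|,\qquad p=|e^0|^2 .$$

We assume $0<p<1$. The simplest example is

$$z=\theta_1(\sqrt2+\theta_2),\qquad r=\theta_2\sin\varphi+\theta_3\cos\varphi,\qquad p=\cos^2\varphi .\tag{2}$$

Its first output is the catapult model of Agarwala et al., with eigenvalues $\pm1$. Its second output is linear.

### 2.2 Gradient descent

Appendix A constructs coordinates $x,a,b$ in which, to leading order,

$$x_{t+1}=-(1+y_t)x_t,\qquad \Delta a=-p\,x^2,\qquad \Delta b=-\epsilon hb+(1-p)x^2,\qquad y=a-b.\tag{3}$$

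Here $\Delta$ denotes a one-step increment, $x$ is the amplitude of the top mode, and $y$ is the excess of $\eta\lambda_{\max}$ over $2$ on the valley floor. The variable $a$ approximates the excess at the minimum that gradient flow would reach, a quantity introduced by Kreisler et al. (2023). Oscillations lower the sharpness, but only a fraction $p$ of the decrease is permanent. The rest is stored in $b$ and is undone as the second datapoint is refitted.

#### 2.2.1 Reduction to a bouncing ball

Use the slow time $\tau=\epsilon t$, measure $a,b,y$ in units of $\delta$, and put $\ell=(\epsilon/\delta)\log(\delta/|x|)$. For $\epsilon\ll\delta\ll1$, the variable $\ell$ moves like the height of a bouncing ball (Appendix B).

During a *flight*, $x$ is negligible, $a$ is constant, $b$ decays, and $\dot\ell=-y$. An *impact* is a loss spike. It conserves $x^2+y^2$, which is the unforced case of the conservation law of Damian et al. (2023). An impact at $y=v$ therefore acts by

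$$y\mapsto-v,\qquad a\mapsto a-2pv .\tag{4}$$

Another impact follows if and only if $a>0$.

This explains the threshold. From an unstable minimum, $a=v=1$, and the first impact leaves $a=1-2p$. If $p>1/2$ there is no second impact. If $p<1/2$, then $v\le a$ keeps $a$ positive forever, and repeated impacts wear it down to zero.

#### 2.2.2 The three regimes

Consider a flight of duration $2s/h$ that starts at $y=-v$ and ends at $y=v'$. Since $\int y\,d\tau=0$ over the flight, we have $v/a=s+\chi$ and $v'/a=s-\chi$, where $\chi=s\coth s-1$. The ratio $q=a/v$ at takeoff thus evolves by the map

$$\Psi:\ \frac1{s+\chi}\longmapsto\frac1{s-\chi}-2p .$$

Appendix C.1 shows that $\Psi$ is strictly increasing on $(0,\infty)$ and that

$$\Psi>1-2p,\qquad \tfrac23<\Psi(q)-q+2p<1,\qquad \lim_{q\to\infty}(\Psi(q)-q)=\tfrac23-2p.\tag{5}$$

For $p>1/2$ the ball makes finitely many impacts. For $1/3<p<1/2$ the ratio $q$ converges, so the spikes become evenly spaced and shrink geometrically. For $p\le1/3$ we have $q\to\infty$, and their spacing tends to zero.

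This picture fails once $a$ is comparable to $\epsilon$ in the original units, and that is when the final gap is decided. To state what GD itself does, we say that a claim holds *near $\vartheta\in\mathbb R^P$* if, for some $\delta_0>0$, it holds whenever

$$0<\delta\le\delta_0,\qquad 0<\epsilon\le\delta_0\delta,\qquad |\theta_0/\delta-\vartheta|\le\delta_0,\qquad |z(\theta_0)|\ge\epsilon .\tag{6}$$

The last condition seeds the instability. The notation $o(\delta)$ refers to $\delta_0\to0$. Note that (6) allows $\epsilon\to0$ with the learning rate and initialization fixed.

The rescaled initial coordinates are $x=|g|\langle u,\vartheta\rangle/\sqrt2$, $a=1+\langle g^0,\vartheta\rangle$ and $b=-\langle g^+,\vartheta\rangle$. Let

$$\mathcal C=\{0\}\cup\{\vartheta:\ a>0,\ b>0,\ 0<x^2<4ab\}.$$

The point $0$ is the unstable minimum. The open part of $\mathcal C$ includes initializations that start below the edge and reach it by progressive sharpening.

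**Theorem 2.1.** *Near every $\vartheta\in\mathcal C$, GD converges to a global minimum and $\Gamma>0$.*

1. *If $p>1/2$, then for $\vartheta=0$ and for almost every $\vartheta\in\mathcal C$ there is $\rho(\vartheta)>0$ such that $\Gamma=\rho(\vartheta)\delta+o(\delta)$ near $\vartheta$. Moreover $\rho(0)=2p-1$.*
2. *If $p<1/2$, then for every $\vartheta\in\mathcal C$ there are $c,C>0$ such that $c\epsilon\le\Gamma\le C\epsilon$ near $\vartheta$.*
3. *If $1/3<p<1/2$, then for every $\vartheta\in\mathcal C$ there are $c,\delta_0>0$ with the following property. For all fixed $0<\delta\le\delta_0$ and $\theta_0$ with $|\theta_0/\delta-\vartheta|\le\delta_0$ and $z(\theta_0)\neq0$,*
$$\limsup_{\epsilon\to0}\frac\Gamma\epsilon-\liminf_{\epsilon\to0}\frac\Gamma\epsilon\ge c .$$

In example (2) with $45^\circ<\varphi<90^\circ$, a linear datapoint of vanishing weight therefore brings the catapult model exactly to the edge. Part 3 applies for $45^\circ<\varphi<\arccos(1/\sqrt3)\approx54.7^\circ$.

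## 3 Models with many datapoints

### 3.1 General model

Now let $r$ in (1) take values in $\mathbb R^{D-1}$, and keep the definitions of $g,H,e,p$. We assume that $H$ has rank $D-1$, with positive eigenvalues $h_1\le\dots\le h_{D-1}$. Call the model *$\Lambda$-regular* if

$$\|Q\|,\ \|G\|,\ \sup_{|\theta|=1}|\mathsf Q(\theta,\theta)|\le\Lambda,\qquad |g|,\ h_1,\ p\ge1/\Lambda .$$

Call it *generic* if the $h_j$ are distinct and $g$ has a nonzero component $g^j$ along each corresponding eigenvector. In that case put $b_j=-\langle g^j,\vartheta\rangle$, so that $b=\sum_jb_j$. In the definition of $\mathcal C$, we then require every $b_j$ to be positive.

The flights now depend on the whole spectrum of $H$. The impact law (4) and the inequality $v\le a$ do not, so the threshold is unchanged.

**Theorem 3.1.**

1. *Near $\vartheta=0$, GD converges to a global minimum and*
$$\Gamma=(2p-1)_+\,\delta+o(\delta),$$
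*uniformly over all $\Lambda$-regular models of all dimensions.*
2. *For a generic model with $0<p<1/2$ and any $\vartheta\in\mathcal C$, there are $c,C>0$ such that $c\epsilon\le\Gamma\le C\epsilon$ near $\vartheta$. Here $c$, $C$ and $\delta_0$ may depend on the model.*

### 3.2 Random models

Let $G$ have independent $N(0,1/P)$ entries. Let $Q$ and the $D-1$ slices of $\mathsf Q$ be GOE matrices with off-diagonal variance $1/P$, independent of each other and of $G$. Then $g$ is isotropic, so $p$ is close to the fraction of directions that are tangent to the minima.

**Theorem 3.2.** *Let $D,P\to\infty$ with $D/P\to\alpha\in(0,1)$. For every $\kappa>0$ there is $\delta_0=\delta_0(\alpha,\kappa)$ such that, with probability tending to one,*
$$\big|\Gamma/\delta-(1-2\alpha)_+\big|\le\kappa$$
*for all $\delta,\epsilon,\theta_0$ satisfying (6) with $\vartheta=0$. If $\alpha>1/2$, then with probability tending to one Theorem 3.1(2) applies as well.*

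## 4 Discussion

### 4.1 What the models show

A catapult and EOS can consist of the same spikes. Each spike lowers the sharpness by twice what stability requires, and the slowly fitted datapoints restore a fraction $1-p$ of the decrease. GD returns to the edge when they restore more than half. No tuning of the spectrum of $Q$ is needed. The mechanism also produces repeated crossings of the threshold, which Agarwala et al. saw in a network but not in their two-parameter model.

In their model, the deviation from the edge is asymptotic to half of the small parameter. Theorem 2.1(3) shows that no formula of this kind need exist once there are two datapoints.

### 4.2 Limitations and future work

Our results need a small overshoot $\delta$ and a dominant NTK eigenvalue. They do not cover the i.i.d. ensemble of Agarwala et al., which has no such eigenvalue, and we have not run experiments. For $D>2$ and $p>1/2$ we prove a catapult only from near the minimum. We expect $\Gamma/\epsilon$ in Theorem 2.1(3) to be asymptotically periodic in $\log\epsilon$, but have not proved this.

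## A Local dynamics

Throughout, $\epsilon\le\delta$ are small and $|\theta_0|=O(\delta)$. In Appendices A and B, constants depend only on $\Lambda$ and on the bound for $|\theta_0|/\delta$.

### A.1 Coordinates

**Lemma A.1.** *On a ball about $0$ of radius depending only on $\Lambda$, there are coordinates $(x,\xi)\in\mathbb R\times u^\perp$, continuous in $\epsilon$, with the following properties. Put*
$$y=\langle e,\xi\rangle,\qquad\omega=x^2+\epsilon|\xi^+|,\qquad\varrho=\delta+|x|+|\xi|.$$
*For some $c_0>0$, one step of GD is*
$$x'=-(1+y)x+O\big(|x|\omega+\exp(-2c_0/\epsilon)\,|\xi^+|\big),\tag{7}$$
$$\xi'=\xi-\epsilon H\xi-x^2e+O(\varrho\omega).\tag{8}$$
*The global minima are the points with $x=0$ and $\xi^+=0$, and there $y=\eta\lambda_{\max}-2$. At $\theta_0$,*
$$x=|g|\langle u,\theta_0\rangle/\sqrt2+O(\delta^2),\qquad \xi=|g|\Pi\theta_0+\delta e^0/p+O(\epsilon+\delta^2),$$
*and $|z(\theta_0)|\ge\epsilon$ implies $|x_0|\ge c\epsilon$.*

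*Proof.* All maps below extend holomorphically to complex balls. We use only Cauchy's estimates and the contraction form of the implicit function theorem, so radii and bounds are independent of the dimension.

*Step 1: straighten the valley.* Let $T$ be the inverse of $G$ restricted to the range of $H$. The map $\theta\mapsto(z,(\Pi\theta)^0+Tr)$ has a boundedly invertible derivative at $0$. Let $\phi(\xi)=\xi+O(|\xi|^2)$ be the preimage of $(0,\xi)$. Let $w(\xi)$ be the eigenvector of $J^\top J$ at $\phi(\xi)$ with eigenvalue near $2$, normalized by $\langle u,w\rangle=1$. In the coordinates $\theta=\phi(\xi)+xw(\xi)$, GD is a map $(\Phi,\Xi)$ that is analytic in $(x,\xi,\epsilon,\delta)$.

If $\epsilon=0$ or $\xi^+=0$, then $\phi(\xi)$ is a zero of the loss and $w$ is an eigenvector of its Hessian. Hence $\Phi$, $\Xi-\xi$ and $\partial_x\Xi$ are all $O(\epsilon|\xi^+|)$ at $x=0$. In the same two cases $\partial_x\Phi(0,\xi)=1-\eta\lambda_{\max}$, so
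$$-\partial_x\Phi(0,\xi)=1+\delta+\langle g,\xi\rangle+O(\epsilon+\delta|\xi|+|\xi|^2).$$
At the origin, $\partial_\xi\Xi=1-\eta\epsilon H+O(\epsilon^2)$. For $\epsilon=\delta=0$, the GD image of $xu$ has projection $-\frac12x^2g+O(x^3)$ on $u^\perp$. Taylor expansion in $x$ gives
$$\Xi=\xi-\epsilon H\xi-\tfrac12x^2g+O(\varrho\omega).$$

*Step 2: make $\{x=0\}$ almost invariant.* We use the iteration of Neishtadt (1987); see Baesens (1991) for delayed period doubling. Put $\psi_0=0$ and
$$\Xi_i=\Xi(\psi_i(\xi),\xi),\qquad d_i=\Phi(\psi_i(\xi),\xi)-\psi_i(\Xi_i),\qquad\psi_{i+1}=\psi_i+d_i/2.$$
Fix a small $R$ and a large $L$. We claim that $|d_i|\le C\epsilon2^{-i}$ on the ball of radius $R-2iL\epsilon$, while this radius exceeds $R/2$. The case $i=0$ follows from Step 1.

Given the claim up to $i$, the functions $\psi_i$, $\psi_{i+1}$, $\Xi_i-\xi$ and $\Xi_{i+1}-\xi$ are $O(\epsilon)$, with constants independent of $L$. We have
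$$d_{i+1}=\big[\tfrac12d_i+\Phi(\psi_{i+1},\xi)-\Phi(\psi_i,\xi)\big]+\tfrac12\big[d_i(\xi)-d_i(\Xi_{i+1})\big]+\big[\psi_i(\Xi_i)-\psi_i(\Xi_{i+1})\big].$$
The first bracket is $O(R+\delta)\sup|d_i|$, because $\partial_x\Phi$ is close to $-1$. On the next ball, Cauchy's estimates with margin $L\epsilon$ bound the other two by $O(1/L)\sup|d_i|$. This proves the claim.

For non-integer $i$, define $\psi_i$ by linear interpolation. The same calculation gives $\sup|d_i|\le2\sup|d_{\lfloor i\rfloor}|$. Take $i=R/(8L\epsilon)$ and drop the index. Then $\psi$ is continuous in $\epsilon$. By induction $\psi$ and $d$ vanish on $\{\xi^+=0\}$, so
$$\psi=O(\epsilon|\xi^+|),\qquad d=O(\exp(-2c_0/\epsilon)|\xi^+|).$$
After replacing $x$ by $x-\psi(\xi)$, we have
$$x'=d(\xi)-m(\xi)x+m_2(\xi)x^2+O(x^3),\qquad m=-\partial_x\Phi(0,\xi)+O(\epsilon|\xi^+|).$$

*Step 3: normalize.* Replacing $x$ by $x-m_2x^2/(m+m^2)$ cancels the quadratic term and gives $x'=-mx+O(|x|\omega+|d|)$. Neither change of $x$ affects the expansion of $\Xi$. Finally, multiply $x$ by $|g|/\sqrt2$ and replace $\xi$ by
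$$|g|\xi+\big(m(\xi)-1-\langle g,\xi\rangle\big)e^0/p .$$
The added term lies in $\ker H$ and has derivative $O(\varrho)$. It makes $m=1+y$ exactly. This gives (7), (8) and the values at the minima and at $\theta_0$. The last claim follows from $z=O(|x|+\epsilon|\xi^+|)$. ∎

From now on $a=\langle e,\xi^0\rangle$, $b=-\langle e,\xi^+\rangle$ and $F=-\langle e,H\xi\rangle$. Equations (7) and (8) imply
$$\Delta a=-px^2+O(\varrho\omega),\qquad \Delta y=\epsilon F-x^2+O(\varrho\omega),\tag{9}$$
$$\Delta(x^2)=y(2+y)x^2+O\big(\varrho\omega(|x|+|\xi^+|)\big).\tag{10}$$
For $N=\sqrt{x^2+y^2}$, it follows that
$$\Delta(N^2)=2\epsilon yF+O\big(\varrho\omega(N+|\xi^+|)\big).\tag{11}$$

### A.2 Convergence

**Lemma A.2.** *GD keeps $\varrho=O(\delta)$ and converges to a global minimum. With $\sigma_t=|x_t|+|\xi^+_t|+(y_t)_+$, we have for every $t$*
$$\sup_{s\ge t}\big(|x_s|+|\xi_s-\xi_t|\big)+\sum_{s\ge t}\omega_s\le C\sigma_t,\qquad y_t\ge-\Gamma-C|\xi_t^+|.$$

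*Proof.* Suppose that $\varrho_i\le\varrho_*$ for $t\le i<s$, where $\varrho_*$ is a small constant. Put $S_s=\sum_{t\le i<s}x_i^2$. By (8), $|\xi^+_{i+1}|\le(1-\epsilon/2\Lambda)|\xi_i^+|+2x_i^2$. Summing gives
$$|\xi_s^+|+\sum_{t\le i<s}\omega_i\le C(|\xi_t^+|+S_s).\tag{12}$$
Iterating (8) gives
$$\xi_s=(1-\epsilon H)^{s-t}\xi_t-\sum_{t\le i<s}x_i^2(1-\epsilon H)^{s-1-i}e+O\Big(\sum_{t\le i<s}\varrho_i\omega_i\Big).\tag{13}$$
Since $\langle e,(1-\epsilon H)^ne\rangle\ge p$ for all $n$, we obtain
$$y_s\le y_t+C|\xi_t^+|-\tfrac p2S_s.\tag{14}$$

Thus $y_i(2+y_i)\le C\sigma_t-\frac p2S_i$. Sum (10), using (12) and the identity $2\sum x_i^2S_i=S_s^2-\sum x_i^4$. With $W=\max_{t\le i\le s}(|x_i|+S_i)$, the result is
$$x_s^2+\tfrac p4S_s^2\le\sigma_t^2+C\sigma_tW+C\varrho_*(\sigma_t+W)^2 .$$
The same bound holds at earlier times, so $W\le C\sigma_t$. By (12) and (8), $\sum\omega_i$ and $|\xi_s-\xi_t|$ are also $O(\sigma_t)$.

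Taking $t=0$, induction shows that $\varrho_s=O(\delta)<\varrho_*$ for all $s$. Since $\sum\omega_s<\infty$, the iterates converge to a global minimum. Letting $s\to\infty$ in (14) gives the last inequality. ∎

Whenever $|x_t|\ge\exp(-c_0/\epsilon)$, equation (7) gives
$$\Delta\log|x|=\log(1+y)+O(\omega).\tag{15}$$
By Lemma A.2 and induction on $s\ge t$,
$$|x_s|\ge|x_t|\exp\big(-C\sigma_t/\epsilon-2(s-t)\Gamma_+\big)\tag{16}$$
as long as the right side is at least $\exp(-c_0/\epsilon)$.

Under (6), we have $|x_0|\exp(-C\sigma_0/\epsilon)\ge\exp(-c_0/2\epsilon)$. Since $x_s\to0$, this forces $\Gamma>0$. It also shows that (15) holds for all $t\le c_0/(4\epsilon\Gamma)$.

## B The bouncing limit

### B.1 Bouncing solutions

Let $\beta$ and $k$ be nonnegative mixtures of the functions $\exp(-h\tau)$ with $h\in[1/\Lambda,\Lambda^2]$, and let $k(0)=1-p$. Take initial data $a^{\rm in}$, $x^{\rm in}$ and $\ell^{\rm in}\ge0$. Put $y^{\rm in}=a^{\rm in}-\beta(0)$ and $N^{\rm in}=|(x^{\rm in},y^{\rm in})|$. Assume that $\ell^{\rm in}>0$ or $N^{\rm in}>0$. The *bouncing solution* is
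$$a=a^{\rm in}-p\,\nu[0,\tau],\qquad b=\beta(\tau)+\int_{[0,\tau]}k(\tau-s)\,\nu(ds),\qquad y=a-b,\qquad\dot\ell=-y.\tag{17}$$
The measure $\nu$ is atomic. It has mass $y^{\rm in}+N^{\rm in}$ at $0$ if $\ell^{\rm in}=0$, and mass $2y(\tau-)$ whenever $\ell$ returns to zero.

**Lemma B.1.** *A flight ends if and only if $a>0$, and it then ends at $y=v\in(0,a]$. Impacts do not accumulate. The limit $a_\infty$ of $a$ is at most $0$, and equals $0$ if there are infinitely many impacts.*

*Proof.* In flight, $y$ is nondecreasing with limit $a$, and $\ell$ is concave. This gives the first claim. It follows from (4) that the impact speeds $v_n$ are summable, so $\nu$ is finite.

On a flight of length $T$ between two impacts, $F=\dot y$ is positive and decreases by a factor of at most $\exp(\Lambda^2T)$. Integrating $d(y^2)=-2F\,d\ell$ up to the top and back down gives $v_{n+1}^2\ge\exp(-\Lambda^2T)v_n^2$. If impacts accumulated, the $v_n$ would be bounded below, contradicting summability.

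With finitely many impacts, the last flight has $a\le0$. With infinitely many, $v_n\to0$ and $b\to0$, so $a\to0$. ∎

### B.2 Convergence to the bouncing solution

Consider a sequence of runs of $\Lambda$-regular models with $\delta\to0$ and $|z(\theta_0)|\ge\epsilon$. Choose times $t_0$ and scales $\sigma=O(\delta)$ such that
$$\sigma/\epsilon\to\infty,\qquad\epsilon\Gamma t_0\to0,\qquad N_{t_0}+|\xi^+_{t_0}|=O(\sigma).$$
Put $\tau=\epsilon(t-t_0)$ and $\ell_t=(\epsilon/\sigma)\log(\sigma/|x_t|)$. Suppose that $p$, $a_{t_0}/\sigma$, $|x_{t_0}|/\sigma$ and $\ell_{t_0}$ converge to data as in B.1. Suppose also that, locally uniformly,
$$-\langle e,\exp(-\tau H)\xi^+_{t_0}\rangle/\sigma\to\beta(\tau),\qquad \langle e^+,\exp(-\tau H)e^+\rangle\to k(\tau).$$

**Lemma B.2.** *The functions $\ell$ and $N/\sigma$ converge locally uniformly to $\ell$ and $|y|$ of the bouncing solution. Between impacts, $(x,a,b)/\sigma$ converges locally uniformly to $(0,a,b)$. Moreover $\Gamma/\sigma\to-a_\infty$.*

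*Proof.* We use the energy argument familiar from penalized impact problems (Paoli & Schatzman, 1993). Place mass $x_t^2/\sigma$ at each time $\epsilon(t-t_0)\ge0$. These measures have bounded mass by Lemma A.2. Let $\nu$ be a vague subsequential limit.

By (13), $a/\sigma$ and $b/\sigma$ converge boundedly to the expressions (17) off the atoms of $\nu$. The function $F/\sigma$ converges in the same sense. Summing (15) shows that $\ell$ converges locally uniformly, with $\dot\ell=-y$ in the limit. The limit is nonnegative because $|x|\le C\sigma$. On compact subsets of $\{\ell>0\}$ we have $|x|\le\sigma\exp(-c\sigma/\epsilon)$, so $\nu$ has no mass there.

Summing (11) shows that $N/\sigma$ converges locally uniformly to a continuous function $\bar N$ with $\bar N(0)=N^{\rm in}$. Since $\epsilon\sum x_t^2/\sigma^2\to0$, we have $\bar N=|y|$ almost everywhere. At a zero $\tau$ of $\ell$, the constraint $\ell\ge0$ forces $y(\tau+)\le0$, and hence $y(\tau+)=-\bar N(\tau)$. This is the impact rule. By Lemma B.1, it determines the limit flight by flight for all time.

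Finally, (13) gives
$$\limsup\frac{|\xi^+|}\sigma\le C\exp(-\tau/\Lambda)+\int_{[0,\tau]}\exp(-(\tau-s)/\Lambda)\,\nu(ds),$$
which tends to $0$ as $\tau\to\infty$. Since $a_\infty\le0$, the limit superior of $\sigma_t/\sigma$ is arbitrarily small at late times between impacts. Lemma A.2, applied from such a time, gives $\Gamma/\sigma\to-a_\infty$. ∎

For a sequence satisfying (6) with $\delta_0\to0$ and $\vartheta\in\mathcal C$, we take $t_0=0$ and $\sigma=\delta$. Then $\ell^{\rm in}=0$, since $c\epsilon\le|x_0|\le C\delta$. Also $N^{\rm in}>0$, and the condition $x^2\le4ab$ says that the initial atom is at most $2a^{\rm in}$.

## C Proofs of the theorems

### C.1 Proof of Theorems 3.1(1) and 2.1(1)

Take any sequence of $\Lambda$-regular models and runs satisfying (6), with $\vartheta=0$ and $\delta_0\to0$. Pass to a subsequence along which the spectral measure of $H$ at $e$ converges. Lemma B.2 applies with $a^{\rm in}=1$, $x^{\rm in}=0$ and $\beta=0$.

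The initial atom leaves $a=1-2p$. If $p\ge1/2$, there is no further impact. If $p<1/2$, each impact multiplies $a$ by at least $1-2p$, so there are infinitely many and $a_\infty=0$. In both cases $\Gamma/\delta\to(2p-1)_+$. The sequence was arbitrary, which proves Theorem 3.1(1).

Next we verify (5). The function $s+\chi=2s/(1-\exp(-2s))-1$ increases strictly from $0$ to $\infty$. The function $s-\chi=1-2s/(\exp(2s)-1)$ increases strictly from $0$ to $1$. So $\Psi$ is strictly increasing and exceeds $1-2p$. Furthermore,
$$\Psi(q)-q+2p=\frac{2\chi}{s^2-\chi^2},\qquad (1+\chi)^2=s^2+\frac{s^2}{\sinh^2s}.$$
The limit $2/3$ follows from $\chi\sim s^2/3$ as $s\to0$. The upper bound reduces to $s<\sinh s$. The lower bound reduces to the Wilker-type inequality $\frac s2\sinh2s+s^2>\cosh2s-1$, which follows by comparing Taylor coefficients.

Now let $D=2$ and $p>1/2$. By (5), $q$ drops by at least $2p-1$ per impact, so it becomes nonpositive after finitely many. Since $\Psi$ is injective, it lands exactly at $0$ for only countably many initial values. The initial value is $(a-p(y+N))/N$, which is strictly increasing in $a$ for fixed $(x,y)$. As $x,y,a$ are independent affine functions of $\vartheta$, the exceptional set is null. Elsewhere $\rho=-a_\infty>0$. ∎

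### C.2 Proof of Theorems 3.1(2) and 2.1(2)

Every model of Section 2 is generic, so it suffices to prove Theorem 3.1(2). Constants may now depend on the model and on $\vartheta$. Put $e^j=g^j/|g|$, $p_j=|e^j|^2$ and $b_j=-\langle e^j,\xi\rangle$. Then
$$\Delta b_j=-\epsilon h_jb_j+p_jx^2+O(\delta\omega).$$
Fix $\tau_1>0$ in the rising part of the first flight, and let $t_1=\lfloor\tau_1/\epsilon\rfloor$. By Lemma B.2 and (13), at time $t_1$ the quantities $a$, $-y$ and all $b_j$ are positive and of order $\delta$, while $x=o(\delta)$.

*An invariant cone.* Choose $\kappa>0$ small, and $L>\max_jp_j/p_1$ so large that the conditions
$$b_1>0,\qquad-\kappa b_1\le b_j\le Lb_1\quad(j\ge2)$$
hold at $t_1$. In this cone $|\xi^+|\asymp b\asymp F\asymp b_1$. One step multiplies $b_1$ by at least $1-C\epsilon$. Also,
$$\Delta(b_j+\kappa b_1)=-\epsilon h_j(b_j+\kappa b_1)+\epsilon\kappa(h_j-h_1)b_1+(p_j+\kappa p_1)x^2+O(\delta\omega),$$
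$$\Delta(Lb_1-b_j)=-\epsilon h_j(Lb_1-b_j)+\epsilon L(h_j-h_1)b_1+(Lp_1-p_j)x^2+O(\delta\omega).$$
In each line the two positive terms dominate the error. The cone is therefore invariant.

*Upper bound.* Fix $p'\in(p,1/2)$ and define
$$A=(a-\kappa b)/p',\qquad M=A-y,\qquad B=M^2-N^2.$$
For small $\kappa$ we have $M>N$ at $t_1$, and the constants $c_1=1-(p+\kappa(1-p))/p'$ and $c_2=\kappa/p'$ are positive. We claim that $M>N$ is preserved by any step with $M\ge K_0\epsilon$, where $K_0$ is a large constant.

Suppose $M>N$. Then $0<A<2M$. The identity $p'A=y+(1-\kappa)b$ gives $y\le p'A$ and $b\le CM$. Moreover $a=p'A+\kappa b\asymp M$, since $M\le A+b$. One step changes $M$ by $O(\omega)=O(\delta M)$, so $M$ stays positive. By (9) and (11),
$$\Delta B=2M(c_1x^2+c_2\epsilon F)-2A\epsilon F+O(\delta M\omega)\ \ge\ M(c_1x^2+c_2\epsilon F)-2A\epsilon F.$$
If $2A\le c_2M$, then $\Delta B\ge0$. Otherwise
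$$B+x^2=A(A-2y)\ge(1-2p')A^2\ge cM^2.$$
Since $c_1M\le1$, we then get
$$B+\Delta B\ge c_1M(B+x^2)-2A\epsilon F\ge cM^3-C\epsilon M^2>0.$$
This proves the claim.

The inequality $M>N$ cannot hold forever, because $a\to-\Gamma<0$. So there is a first time $t_2>t_1$ with $M<K_0\epsilon$. At that time $M>N$ and $M\asymp\epsilon$. Hence $a_{t_2}\asymp\epsilon$ and $N+|\xi^+|=O(\epsilon)$. By Lemma A.2, the latter bound holds at all later times. In particular $\Gamma\le C\epsilon$.

*Lower bound.* Let $t\ge t_2$ and $|x_t|\ge\epsilon^2$. By (16), $|x_s|\ge c|x_t|$ for $t\le s\le t+1/\Gamma$. Since $\sum_{s\ge t}x_s^2\le C\epsilon$, we conclude that
$$\sup_{t\ge t_2}x_t^2\le C\epsilon\Gamma+\epsilon^4.$$
After $t_2$, equations (9) and (10) give $\Delta(x^2+a^2/p)=-2bx^2+O(\delta\epsilon\omega)$. Sum this over $t\ge t_2$, using $\sum\omega\le C\epsilon$ and hence $\sum b\le C$. The result is
$$c\epsilon^2\le a_{t_2}^2\le\Gamma^2+C\epsilon\Gamma+C\delta\epsilon^2 .$$
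For small $\delta$, this forces $\Gamma\ge c\epsilon$. ∎

### C.3 Proof of Theorem 2.1(3)

We show that the state in which GD reaches the scale $\epsilon$ winds indefinitely as $\epsilon\to0$, and that a convergent $\Gamma/\epsilon$ would forbid this. Interpolate $|x|,a,b$ linearly in time, and put
$$Z=y+i(|x|-\epsilon).$$

*Step 1: each spike turns $Z$ once.* At the top of a flight, $h\ell/a=1/q-\log(1+1/q)$. This is a homeomorphism of $(0,\infty)$ as a function of $q$. By (5), $\Psi$ maps every sufficiently large compact subinterval of $(0,\infty)$ into its interior. Choose one whose interior contains the initial value of $q$. Let $I$ be the corresponding interval of values of $\ell/a$.

Call $t>t_1$ an *apex* if
$$y_{t-1}<0\le y_t,\qquad a_t>0,\qquad(\epsilon/a_t)\log(a_t/|x_t|)\in I.$$
At an apex $y_t=O(\epsilon a_t)$, by (9) and the cone estimates. Lemma B.2 gives a first apex, with $a\asymp\delta$. It also gives $\operatorname{Im}Z<0$ and $a-py\asymp\delta$ from $t_1$ until that apex.

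We claim that there are $K,T,c>0$ such that, for small $\delta_0$, every apex $t\le\epsilon^{-3/2}$ with $a_t\ge K\epsilon$ starts a cycle with these properties:

- It ends within $T/\epsilon$ steps at an apex with $a/a_t\in[c,1-c]$.
- Throughout it, $a>0$, $b\ge ca_t$ and $|Z|\ge\epsilon/2$.
- The argument of $Z$ increases by at least $\pi$, and stays within $3\pi$ of its starting value.

It suffices to check this along sequences with $\delta\to0$ and $a_t/\epsilon\to\infty$. Apply Lemma B.2 to a subsequence with $\sigma=a_t$, which is allowed because $\Gamma\le C\epsilon$. The choice of $I$ gives the first property. The bound on $a$ follows from (9), and the bound on $b$ from $b_{s+1}\ge(1-C\epsilon)b_s$.

Outside a short interval of slow time around the single impact, $|x|=o(\epsilon)$, so $Z$ is in the lower half-plane. At both ends of the cycle, $Z=-i\epsilon(1+o(1))$. Inside the short interval, $|Z|\ge ca_t$ and $\operatorname{Im}Z\ge-\epsilon$. There $Z$ passes from near the positive real axis to near the negative one. The argument therefore increases by $2\pi+o(1)$, and the claim follows.

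The cycles continue until an apex has $a<K\epsilon$. Their number is of order $\log(\delta/\epsilon)$, so the restriction $t\le\epsilon^{-3/2}$ is respected.

*Step 2: a section.* Stop at the first time after $\tau_1/\epsilon$ at which
$$a-py=(1-p)a+pb=2K\epsilon.$$
This occurs in a cycle whose apex has $K\epsilon\le a_t\le CK\epsilon$. On that cycle $b\asymp\epsilon$ and $|x|\asymp\epsilon$, by Step 1, Lemma A.2 and (16). So the stopped state $\zeta(\epsilon)=(|x|,a,b)/\epsilon$ lies in a compact subset $\mathcal A$ of
$$\{(X,a,b):\ (1-p)a+pb=2K,\ X>0,\ b>0,\ (a-b,X)\ne(0,1)\}.$$
The set $\mathcal A$ does not depend on $\delta$, $\theta_0$ or $\epsilon$.

Near the stopping time, $\Delta(a-py)=-p\epsilon hb+O(\delta\epsilon^2)<0$ for small $\delta$. For fixed $\delta$ and $\theta_0$, the stopping time and $\zeta$ are therefore continuous in $\epsilon$. Continue the principal argument of $Z$ from time $\tau_1/\epsilon$ to the stopping time, and call the result $\Theta(\epsilon)$. By Step 1, $\Theta$ is continuous and tends to $\infty$ as $\epsilon\to0$.

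*Step 3: the last stage.* After the stopping time, $(|x|,a,b)/\epsilon$ stays bounded. Up to errors $O(\delta\epsilon)$ per step, it follows the Euler scheme with step $\epsilon$ for
$$\dot X=(a-b)X,\qquad\dot a=-pX^2,\qquad\dot b=-hb+(1-p)X^2.\tag{18}$$

Along a solution of (18) from $\zeta\in\mathcal A$, the variable $b$ stays positive and $X^2+a^2/p$ decreases. Hence $\int X^2$ and $\int b$ are finite, and $a$ decreases to a limit $-\gamma(\zeta)$. Since $X=X(0)\exp\int(a-b)$ is square integrable, $\gamma(\zeta)>0$. It follows that $X$ and $b$ decay exponentially.

Apply Gronwall's inequality on a long bounded interval, and Lemma A.2 afterwards. This shows that
$$\delta\to0\ \text{ and }\ \zeta(\epsilon)\to\zeta\quad\Longrightarrow\quad\Gamma/\epsilon\to\gamma(\zeta).\tag{19}$$

*Step 4: the contradiction.* Suppose that the theorem fails. Using part 2 and passing to a subsequence, we find $\gamma_*>0$ and data $\delta_n\to0$, $\theta_{0,n}$, $\epsilon_n>0$ such that
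$$|\Gamma/\epsilon-\gamma_*|\le1/n\qquad\text{for all }\epsilon\le\epsilon_n.$$
Let $\Omega\subset\mathcal A$ be the set of subsequential limits of $\zeta_n(\epsilon_n')$, over all choices $\epsilon'_n\le\epsilon_n$. It is compact, and $\gamma=\gamma_*$ on it by (19).

We claim that $\Omega$ embeds in $\mathbb R$. By Dini's theorem, $a\to-\gamma_*$ uniformly over solutions from $\Omega$. These solutions therefore converge uniformly and exponentially to $(0,-\gamma_*,0)$. The linearization of (18) there is $\operatorname{diag}(-\gamma_*,0,-h)$. By the stable manifold theorem (Hartman, 1964, Ch. IX), the solutions that stay near this point and converge to it exponentially lie on a graph $a=f(X,b)$.

For a small $X_1>0$, each solution from $\Omega$ thus crosses $X=X_1$ exactly once, transversally, and on this graph. The value of $b$ at the crossing is a continuous function on $\Omega$, and it determines the orbit. It also determines the starting point, since $(1-p)a+pb$ strictly decreases while $b>0$. This proves the claim.

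A nonvanishing continuous complex function on a compact subset of $\mathbb R$ has a continuous argument. So $a-b+i(X-1)$ has one on $\Omega$. Extend it to a bounded continuous function $\Theta_*$ on $\mathcal A$. On a neighborhood of $\Omega$, this extension is within $\pi/2$ of an argument of $a-b+i(X-1)$.

For large $n$, the whole curve $\zeta_n(\epsilon)$ with $0<\epsilon\le\epsilon_n$ lies in that neighborhood. Then $\Theta(\epsilon)-\Theta_*(\zeta_n(\epsilon))$ is continuous and avoids the odd multiples of $\pi$, so it is bounded. This contradicts $\Theta\to\infty$. ∎

### C.4 Proof of Theorem 3.2

The vector $g$ is an isotropic Gaussian on $u^\perp$, with variance $8/P$ per coordinate, and is independent of $H$. Almost surely $\dim\ker H=P-D$ and the model is generic. Hence $|g|^2\to8$ and $p\to1-\alpha$ in probability.

For $m\le n$, the singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$, except with probability at most $2\exp(-t^2/2)$ (Davidson & Szarek, 2001, Theorem II.13). With high probability, therefore, $\|G\|\le3$ and $h_1\ge(1-\sqrt\alpha)^2/2$.

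For unit vectors $v$ and $\theta$, the variable $\langle v,\mathsf Q(\theta,\theta)\rangle$ is $N(0,2/P)$. Take $1/4$-nets of the two spheres, with at most $9^{2P}$ pairs in total. By a union bound, the largest absolute value over these pairs is at most $5$ with high probability. The supremum over the spheres is at most $8/3$ times as large. The same argument bounds $\|Q\|$.

With probability tending to one, the model is thus $\Lambda$-regular for some $\Lambda=\Lambda(\alpha)$. Both claims now follow from Theorem 3.1. ∎
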